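\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\def\<{\langle}
\def\>{\rangle}
\def\ve{\varepsilon}
\def\bd{\beta_{\rm d}}
\def\Td{T_{\rm d}}
\def\B{{\sf B}}
\def\hs{\widehat{\sigma}}

\begin{document}

\title{A Purely Dynamical Glass Transition in Two Dimensions\\
with Inhomogeneous Short Range Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field glasses can freeze at a temperature where their free energy is
analytic. This is widely believed to be impossible in finite dimension. We
ask whether the divergence of the point to set length in a finite dimensional
system must make any ordinary correlation function singular, and show that it
need not.

We construct two dimensional Ising models with short range two and three spin
couplings of unit strength, arranged in a hierarchical pattern that is not
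translation invariant. Their heat bath dynamics freezes discontinuously at a
temperature $\Td>0$. The point to set length diverges there according to the
Vogel--Fulcher law, with a logarithmic correction in the exponent. On an open
interval of low temperatures containing $\Td$, the free energy, the
correlations of any fixed number of spins and the zero field susceptibilities
of every order are analytic. The susceptibilities are computed before the
thermodynamic limit is taken. For the coupling between two replicas, a simple
bound shows that the opposite order always reveals such a frozen phase.
\end{abstract}

\section{Introduction}

In the mean field theory of glasses, relaxation stops at a temperature $\Td$
which the usual equilibrium quantities do not single out. Montanari and
Semerjian \cite{MS} proved that $p$-spin models on random regular graphs have
such a {\em purely dynamical} transition. They also showed, for general local
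dynamics, that the relaxation time $\tau$ is large precisely when a static
length $\ell$ is large. This length measures the correlation between one spin
and the set of all distant spins. They expected that no sharp transition of
this kind exists in finite dimension.

The expectation is natural. On a lattice, the boundary of a large region
carries a vanishing amount of information per spin, so the extensive entropy
of states that hides the mean field transition is not available. An infinite
$\ell$ then looks like an ordinary sign of long range order. This leads to a
precise question. {\em If $\ell$ diverges at $\Td$ in a finite dimensional
system, must the free energy, or some correlation function or susceptibility
of finite order, be singular at $\Td$?}

We show that the answer is no, within the class of models considered in
\cite{MS}. Our examples are two dimensional, with bounded short range couplings
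that vary from place to place. All the quantities just listed are analytic
across $\Td$. The autocorrelation of a typical spin nevertheless develops a
plateau above $0.8$ at $\Td$, and as $T\downarrow\Td$
\begin{equation}
\log\ell\;\asymp\;\frac{1}{T-\Td}\,\log\frac{1}{T-\Td}\,.
\end{equation}

The mechanism is easy to describe. Almost all spins belong to ferromagnetic
grains of a fixed size. The orientation of a grain is fixed from far away
through a hierarchy of channels. A channel of level $k$ has many necks of
width $w_k$, and a domain wall cuts a neck with a probability exponentially
small in $w_k$. Walls remain very dilute throughout the temperature range of
interest, so the low temperature expansion converges. Whether a grain receives
its orientation depends instead on the {\em total} number of walls along the
way. We tune the number of necks so that this total is small for $T\le\Td$ and
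infinite for $T>\Td$. Finally, the channels scramble their content at every
step. A group of few spins can then test only a short stretch of a channel,
and never senses the total.

There are several related results.
$(i)$ Kinetically constrained models can jam in two dimensions \cite{TBF}.
This is caused by vanishing transition rates, and $\ell$ stays equal to zero.
$(ii)$ The histories of Toom's automaton \cite{Toom} form a translation
invariant Gibbs model with a phase transition and an analytic free energy
\cite{LMS}. Its ordered phase is a ferromagnet, visible in the two point
function.
$(iii)$ Slawny \cite{Slawny} found Gibbs states that are mixing but not
extremal. Thus it is known that an ordered phase can escape two point
functions. Our concern is the analyticity of correlations of all orders at the
temperature where the order appears.
$(iv)$ Parity check models on expanders can break ergodicity with trivial
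thermodynamics \cite{HGL}. Yin, Li, Placke and Khemani \cite{YLPK} recently
closed this route in finite dimension, by proving fast mixing whenever there
are no local redundancies among the checks. Our models do have local
redundancies. Another recent two dimensional parity check model with thermally
stable memory is constructed in \cite{BDLT}.
We know of no earlier finite dimensional example in which $\ell$ diverges while
all correlations of finite order remain analytic.

The competition between the length of a channel and the exponential of its
width comes from the work of Grimmett \cite{Grimmett} and of Chayes and Chayes
\cite{CC} on logarithmic wedges, which occupy a vanishing fraction of the
lattice. Representing one bit by many spins goes back to von Neumann
\cite{vN}, and the scrambling maps are chosen by a random coding argument.

Section \ref{sec:def} states the result and its limitations. The models are
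built in Section \ref{sec:model}, and their low temperature expansion is set
up in Section \ref{sec:exp}. Sections \ref{sec:static} and \ref{sec:dyn}
contain the proof of the theorem. Two auxiliary statements are proved in the
Appendices.

\section{Definitions and main result}\label{sec:def}

\subsection{Equilibrium distribution}

Let $\Lambda\subset{\mathbb Z}^2$ be a rectangle. Each site carries three
Ising spins, one in each of three {\em layers}, so there are $N=3|\Lambda|$
spins. Distances are measured between sites, in the sup norm. For a set $A$ of
spins we write $\sigma_A=\prod_{i\in A}\sigma_i$. We consider the measures
\begin{equation}
\mu(\sigma)=\frac{1}{Z(\beta)}\exp\Big\{\beta\sum_{a\in F}
\sigma_{\partial a}\Big\}\,,\label{eq:mu}
\end{equation}
where each {\em interaction} $a$ involves a set $\partial a$ of two or three
spins, located on one site or on two neighboring sites. Boundary conditions
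are free, and the set $F$ does not depend on $\beta=1/T$. Averages are denoted
by $\<\,\cdot\,\>$ and joint cumulants by $\<\,\cdot\,;\dots;\,\cdot\,\>$.

\subsection{Length and time scales}

Each spin is resampled from its conditional distribution at rate one, starting
from equilibrium. Let $\hs_{i,r}$ be the conditional expectation of $\sigma_i$
given all the spins at distance larger than $r$. For Ising spins the
correlation functions of \cite{MS} are
\begin{equation}
G_i(r)=\big\<\,|\hs_{i,r}-\<\sigma_i\>|\,\big\>\,,\qquad
C_i(t)=\<\sigma_i(0)\sigma_i(t)\>-\<\sigma_i\>^2\,.
\end{equation}
Both are non-increasing. The scales $\ell_i(\ve)$ and $\tau_i(\ve)$ are the
smallest $r$ and $t$ at which they are at most $\ve$.

To place (\ref{eq:mu}) in the framework of \cite{MS}, take one function node
for each unit square of $\Lambda$. The factor graph has degree at most $12$,
its distance between different sites is the sup distance, and the dynamics is
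local and permissive.

\subsection{The transition}

\begin{thm}\label{thm:main}
There is an absolute constant $\beta_0$ such that, for every $\bd>\beta_0$,
there exists a sequence of models (\ref{eq:mu}) with the properties below.
Both sides of the rectangles tend to infinity, and every finite pattern of
couplings has a limiting frequency. At least $99\%$ of the spins are
designated as {\em bulk spins}. Constants may depend on $\bd$, but not on $N$.

\medskip\noindent{\em Statics.}
\begin{itemize}
\item[$(a)$] $N^{-1}\log Z(\beta)$ converges to a function that is analytic on
$(\beta_0,\infty)$.
\item[$(b)$] For every $m$ there is $c_m$ such that all correlations
$\<\sigma_A\>$ with $|A|\le m$ are analytic and bounded by $c_m$ in the half
plane ${\rm Re}\,\beta>\beta_0$. If $A$, $B$ are sets of bulk spins at
distance $D$, with $|A|+|B|\le m$, then in this half plane
$|\<\sigma_A\sigma_B\>-\<\sigma_A\>\<\sigma_B\>|\le c_m e^{-D}$.
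\item[$(c)$] Let $O$ be a function of finitely many spins, and $O_x$ its
translates inside $\Lambda$. For every $m\ge1$ the susceptibility
\begin{equation}
\frac1N\sum_{x_1,\dots,x_m}\<O_{x_1};\dots;O_{x_m}\>\label{eq:chi}
\end{equation}
converges to a function that is analytic on $(\beta_0,\infty)$. It stays
bounded if each term is replaced by its modulus. The same holds for the
structure factor at any fixed wave vector.
\end{itemize}
{\em Dynamics.} Fix $\ve\in(0,1/2]$.
\begin{itemize}
\item[$(d)$] If $0\le\beta<\bd$, then $\ell_i(\ve)$ and $\tau_i(\ve)$ are
bounded uniformly in $N$ and in the bulk spin $i$. There are $c,c'>0$ such
that, if $\delta=\bd-\beta$ is small enough and $N\ge N_0(\delta)$, every bulk
spin satisfies
\begin{equation}
\frac{c}{\delta}\log\frac1\delta\le\log\ell_i(\ve)\le
\frac{c'}{\delta}\log\frac1\delta\,,\qquad
\log\tau_i(\ve)\ge\frac{c}{\delta}\log\frac1\delta\,.
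\end{equation}
\item[$(e)$] There is $c>0$ such that, if $\beta\ge\bd$ and $N$ is large,
every bulk spin satisfies $G_i(r)\ge0.9$ and $C_i(t)\ge0.8$ for all
$r,t\le N^{c}$.
\end{itemize}
\end{thm}

The remaining spins are not frozen for $\beta<\bd$ either. The proof bounds
$\ell_i$ and $\tau_i$, uniformly in $N$, outside an arbitrarily small fraction
of the system.

In these models $\<\sigma_i\>=0$, so by $(c)$ the overlap between two
independent equilibrium configurations has mean square $O(1/N)$. Below $\Td$
we therefore have a vanishing overlap together with a large Edwards--Anderson
parameter, as in the mean field example of \cite{MS}.

\subsection{Problems and generalizations}

Stacking independent copies extends the result to any dimension $d\ge2$. The
theorem has three limitations.

First, the couplings are neither translation invariant nor independent random
variables. For those two classes the question asked in the Introduction
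remains open.

Second, analyticity is proved only for $\beta>\beta_0$. The models contain a
very small density of large Ising rectangles. We expect these to produce a
weak singularity at Onsager's temperature, far above $\Td$.

Third, (\ref{eq:chi}) is a derivative with respect to a field $h$, taken at
$h=0$ before $N\to\infty$. We do not claim that the limiting free energy is
jointly analytic in $\beta$ and $h$. Below $\Td$, a field aligned with a ground
state (the uniform field, for instance) should select that state if it is
removed after $N\to\infty$. Some effect of this kind is unavoidable, as the
following bound shows.

\begin{propo}\label{propo:replica}
Consider any Ising system in a box of ${\mathbb Z}^d$, with the same number of
spins at each site and each interaction contained in a unit cube. Let
$\sigma,\sigma'$ be independent equilibrium configurations. For $\eta>0$ and
every integer $r\ge1$,
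\begin{equation}
\frac1N\log\big\<e^{\eta\sum_i\sigma_i\sigma'_i}\big\>\ge
\frac{\eta}{N}\sum_i\<\hs_{i,r}^{\,2}\>-\frac{d\log2}{r}\,.
\end{equation}
\end{propo}

This is a version of the familiar relation between coupled replicas and the
Edwards--Anderson parameter \cite{vEG}. It is proved in
App.~\ref{app:replica}. In our models with $\beta\ge\bd$, the left hand side
has zero slope at $\eta=0$ for every $N$, while its lower limit as
$N\to\infty$ is at least $0.8\,\eta$. In this restricted sense the expectation
of \cite{MS} is correct.

\section{Construction of the models}\label{sec:model}

We fix $\bd>\beta_0$, and then an integer $k_0$ that is large enough in terms
of $\bd$. Inequalities valid for all large $k$ will be used for $k\ge k_0$
without comment. We set
\begin{equation}
w_k=2^k,\qquad n_k=4^k,\qquad L_k=\lceil e^{5\bd w_k}\rceil\,.
\end{equation}
We also need integers $q_k$ with
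\begin{equation}
e^{w_k}\le q_k\le e^{3\bd w_k}\,.\label{eq:qrange}
\end{equation}
They depend only on $k$ and $\bd$, and are specified in Eq.~(\ref{eq:q}).

\subsection{Plates and joints}

A {\em circuit} is an ordered list of bits in ${\mathbb F}_2$. Each bit is
either an input, or is defined by an equation as the sum of one or two earlier
bits.

We represent a bit by a {\em plate}. This is a rectangle of spins in one
layer, with an interaction (a {\em bond}) between each pair of nearest
neighbors. We represent an equation by a {\em joint}. To form a joint of width
$w$, take a straight segment of $w$ spins in each of the two or three plates
involved, the segments lying on top of each other or side by side. For each of
the $w$ positions, add the interaction given by the product of the spins at
that position.

All plates will have aspect ratio at most $4$, and both sides at least as long
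as any joint attached to them. Spins outside the plates do not interact.

\subsection{Stages}

A {\em stage} of level $k>k_0$ is a circuit that computes $y\mapsto Uy$, where
$U$ is an invertible $n\times n$ matrix over ${\mathbb F}_2$ and $n=n_k$. It
occupies an $n\times n$ array of cells, each $n$ sites wide and $4n$ sites
high. Every plate fills one cell in one layer. The cell in column $u$ (from
the left) and row $v$ (from the top) contains the following bits.
\begin{itemize}
\item Layer 1 holds $y_v$. These bits are the inputs of the stage if $u=1$,
and are copied from the left otherwise.
\item Layer 2 holds $\sum_{v'\le v}U_{uv'}y_{v'}$, and is empty if all these
coefficients vanish. The bit is the sum of the layer 2 bit above it, if
present, and of the layer 1 bit of the same cell, if $U_{uv}=1$.
\item Layer 3 holds $(Uy)_{\min(u,v)}$. In the bottom row it is copied from
layer 2. Elsewhere it is copied from below if $u\le v$, and from the left if
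$u>v$.
\end{itemize}
These joints have width $n$. They run along the common side of the two cells
involved, or along the top side when there is only one cell.

The vector $Uy$ appears in layer 3 both in the last column and in the bottom
row. We call the former bits the {\em outputs}, and the first $n_{k-1}$ of the
latter the {\em taps}.

\subsection{Blocks}

The block $\B_{k_0}$ is a {\em grain}. It consists of three square plates of
side $L_{k_0}$, one in each layer. The bulk spins are those of the grains. We
put $a_{k_0}=b_{k_0}=L_{k_0}$.

For $k>k_0$ the block $\B_k$ occupies a rectangle of length $a_k=L_kn_k^2$ and
depth $b_k=a_{k-1}+4n_k^2$. We describe it for even $k$. For odd $k$ the
directions `right' and `down' are exchanged everywhere, including in the
stages.

Along the top of the rectangle runs a {\em channel} of $L_k$ stages of level
$k$. The inputs of each stage after the first copy the outputs of the previous
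one, through joints centered on the common sides of the cells. At the first
$q_k$ of these junctions the $n_k$ joints have width $w_k$, and are called
{\em necks}. At the other junctions they have width $n_k$. Note that no other
joint comes within distance $n_k/2$ of a neck.

Let $d_k=\lceil b_{k-1}/n_k^2\rceil$. Below the stages numbered
$q_k+1,\,q_k+1+d_k,\,q_k+1+2d_k,\dots$ we hang translates of $\B_{k-1}$, for
as long as they fit. Each is aligned with the left end of its stage. Its own
channel runs downwards, and since $4n_{k-1}=n_k$ its input cells face the
taps. Its inputs copy the taps through joints of width $n_{k-1}$. In the case
of a grain, all three plates copy the first tap.

The models of Theorem \ref{thm:main} are the blocks $\B_K$, $K\to\infty$.
Since $L_{k-2}\le b_{k-1}\le L_{k-1}$, the fraction of $\B_k$ not covered by
copies of $\B_{k-1}$ is at most
\begin{equation}
\frac{4n_k^2}{b_k}+\frac{q_k+d_k}{L_k}+\frac{n_k^2}{b_{k-1}}\le e^{-w_k}\,.
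\label{eq:density}
\end{equation}
The {\em level} of a site, or of a spin, is that of the smallest block
containing it. Sites of level $k>k_0$ thus have density at most $e^{-w_k}$.
It follows that grains cover at least $99\%$ of $\B_K$. It also follows that
translates of $\B_j$ cover all but a fraction $o(1)$ of $\B_K$ as
$j\to\infty$, uniformly in $K\ge j$, so pattern frequencies converge. The
number $N_k$ of spins of $\B_k$ satisfies $\log N_k=O(w_k)$.

\subsection{Choice of the matrices}

The bit represented by a plate spin $i$ is a linear form $\lambda_i$ in the
$n_K$ inputs of $\B_K$. The inputs of any stage are linearly independent
forms, so $\lambda_i\neq0$. A set $A$ is {\em neutral} if it consists of plate
spins and $\sum_{i\in A}\lambda_i=0$.

Flipping the plates according to any solution of the circuit is a symmetry of
$\mu$. So is flipping a spin outside the plates. Hence
\begin{equation}
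\<\sigma_A\>=0\quad\mbox{unless $A$ is neutral.}\label{eq:neutral}
\end{equation}

Stages and grains are the nodes of a tree, in which the parent of a node is
the stage that feeds it. The next lemma, proved in App.~\ref{app:matrices},
says that small neutral sets cannot reach across a stage.

\begin{lemma}\label{lemma:split}
One can choose a matrix for each level and each position in the channel so
that the following holds in every $\B_K$. Let $A$ be neutral, and let $\Sigma$
be a stage of level $k\ge|A|$ that contains no spin of $A$. Then the spins of
$A$ that lie in descendants of $\Sigma$ form a neutral set.
\end{lemma}

\section{Low temperature expansion}\label{sec:exp}

\subsection{Polymers}

There are two kinds of local {\em relations}, that is, sets of interactions
whose product is identically one. The first consists of the four bonds around
a unit square of a plate. The second consists of two consecutive interactions
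of a joint and the two or three bonds that link them. A set of interactions is
{\em closed} if it has an even number of elements in every such relation.

The set of interactions violated by a configuration is closed. Conversely,
every closed set arises in this way. Indeed, the relations of the first kind
allow us to choose the spins of each plate so as to violate exactly the
prescribed bonds. By those of the second kind, each joint is then right at all
its positions or wrong at all of them. We go through the bits in order, and
flip a whole plate whenever its defining joint is wrong. By linearity, all
closed sets come from equally many configurations.

Call two interactions adjacent if they share a relation. This defines a graph
whose degree is bounded by an absolute constant. A {\em polymer} $\gamma$ is a
non-empty connected closed set. Its diameter is at most its cardinality
$|\gamma|$. The components of a closed set are closed. The violated
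interactions therefore form a gas of disjoint, non-adjacent polymers, with
weights $z(\gamma)=e^{-2\beta|\gamma|}$.

We use the cluster expansion in the following standard form \cite{KP},
\cite[Ch.~5]{FV}. There is a constant $c_*$, depending only on the degree,
such that for all complex weights with $|z(\gamma)|\le e^{-c_*|\gamma|}$ the
partition function of the gas equals $\exp\sum_\Gamma\Phi(\Gamma)$. The sum is
over {\em clusters}, that is, multisets of polymers with connected union. We
have $\Phi(\Gamma)=\phi(\Gamma)\prod_{\gamma\in\Gamma}z(\gamma)$, where
$\phi(\Gamma)$ depends only on which pairs of polymers are incompatible.
Writing $|\Gamma|=\sum_{\gamma\in\Gamma}|\gamma|$, the sum of
$|\phi(\Gamma)|e^{-c_*|\Gamma|}$ over the clusters that contain a given
interaction is at most one.

Polynomial factors can be absorbed into the exponential. Thus there is an
absolute constant $c_0\ge c_*$ with the following property. Put
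\begin{equation}
\beta_0=c_0+10\,,\qquad \kappa=2\,{\rm Re}\,\beta-c_0\,.
\end{equation}
For ${\rm Re}\,\beta>\beta_0$, every site $x$ and every $s\ge1$,
\begin{equation}
\sum_{\Gamma:\ |\Gamma|\ge s,\ {\rm dist}(\Gamma,x)\le10|\Gamma|}
|\Gamma|\,|\Phi(\Gamma)|\le e^{-\kappa s}\,.\label{eq:KP}
\end{equation}
Notice that $\kappa\ge20$ and $2\kappa\ge2\,{\rm Re}\,\beta+20$.

Two identities follow from the expansion. Given signs $\theta(\gamma)=\pm1$,
call a cluster {\em odd} if the product of the signs of its polymers is $-1$.
Then
\begin{equation}
\Big\<\prod_{\gamma\ {\rm present}}\theta(\gamma)\Big\>
=\exp\Big\{-2\sum_{\Gamma\ {\rm odd}}\Phi(\Gamma)\Big\}\,.\label{eq:odd}
\end{equation}
If $m_\gamma(\Gamma)$ is the multiplicity of $\gamma$ in $\Gamma$, the
probability that $\gamma$ is present is
\begin{equation}
P_\beta(\gamma)=\sum_\Gamma m_\gamma(\Gamma)\Phi(\Gamma)
=\exp\Big\{-2\beta|\gamma|-\sum_{\Gamma\ {\rm incompatible\ with}\ \gamma}
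\Phi(\Gamma)\Big\}\,.\label{eq:prob}
\end{equation}

\subsection{Cut joints}

To each polymer $\gamma$ we associate a set $\xi_\gamma$ of spins, which we
say that it {\em flips}. In each plate there are two complementary sets whose
boundary consists of the bonds of $\gamma$ in that plate, and we choose one of
them. If $\gamma$ has no bond in the plate we take the empty set.

Call a row or a column of the plate {\em intact} if none of the bonds along it
is in $\gamma$. If $|\gamma|$ is smaller than both sides of the plate, there
are intact rows and intact columns. They all lie in one of the two sets, and
we take the other. In the remaining case the choice is arbitrary.

The interactions violated by flipping $\xi_\gamma$ in a ground state differ
from $\gamma$ by a union of whole joints. We say that $\gamma$ {\em cuts}
these joints. A cluster flips a spin, or cuts a joint, if one of its polymers
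does.

\begin{lemma}\label{lemma:cut}
A polymer $\gamma$ lies within distance $4|\gamma|$ of every spin that it
flips and of every joint that it cuts. It can cut a joint of width $w$ only if
$|\gamma|\ge w$.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ flips $i$. If $|\gamma|$ is smaller than the sides of
the plate, then neither the row nor the column of $i$ is intact, so $i$ is
within distance $|\gamma|$ of $\gamma$. Otherwise $\gamma$ meets the plate,
whose diameter is at most $4|\gamma|$. If a joint is cut, then at each of its
positions either the interaction belongs to $\gamma$ or a spin is flipped.
This proves the first claim.

Now let $|\gamma|<w$. A flipped spin of the joint requires a bond of $\gamma$
on the line through that spin perpendicular to the joint. So each of the $w$
positions of a cut joint would account for a different element of $\gamma$,
which is impossible.
\end{proof}

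By (\ref{eq:KP}), the sum of $|\Phi|$ over the clusters that flip a given spin
is at most $e^{-\kappa}$. Over those that cut a given joint of width $w$ it is
at most $e^{-\kappa w}$.

Given a configuration, flip $\xi_\gamma$ for each polymer present. The result
is constant on each plate $P$, with a value that we call $X_P\in\{\pm1\}$. It
violates exactly the joints that are cut an odd number of times. For a set $A$
of spins and a set $S$ of joints, define
\begin{equation}
\theta_{A,S}(\gamma)=(-1)^{|A\cap\xi_\gamma|+\#\{g\in S:\ \gamma\ {\rm cuts}\ g\}}\,.
\end{equation}
If $A$ is neutral, back substitution in the circuit expresses the sum of its
bits as the sum of a set $S_A$ of equations. Therefore
\begin{equation}
\sigma_A=\prod_{\gamma\ {\rm present}}\theta_{A,S_A}(\gamma)\,.\label{eq:sigmaA}
\end{equation}

The expansion and Lemma \ref{lemma:cut} also apply to a block whose feeding
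taps are frozen to $+1$. One simply deletes the spins and bonds of those taps
from the interactions and relations.

\subsection{The necks}

Consider the system made of two plates of level $k$ and one neck between them.
For real $\beta>\beta_0$, let $p_k(\beta)$ be the expected number of polymers
that cut the neck.

\begin{lemma}\label{lemma:neck}
The function $p_k$ is decreasing, and
$e^{-(2\beta+1)w_k}\le p_k(\beta)\le e^{-\kappa w_k}$. If
$\beta=\bd-\delta>\beta_0$ with $\delta\ge0$, then
\begin{equation}
e^{\delta w_k}\le\frac{p_k(\beta)}{p_k(\bd)}\le2\,e^{6\delta w_k}\,.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:KP}), the last sum in (\ref{eq:prob}) and its derivative in
$\beta$ are both at most $|\gamma|$ in modulus. Hence
\[
P_\beta(\gamma)\ge e^{-(2\beta+1)|\gamma|}\,,\qquad
|\gamma|\le-\partial_\beta\log P_\beta(\gamma)\le3|\gamma|\,.
\]
The $w_k$ interactions of the neck form a polymer that cuts it, which gives
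the lower bound on $p_k$. The upper bound follows from the first expression in
(\ref{eq:prob}), Lemma \ref{lemma:cut} and (\ref{eq:KP}).

Every cutting polymer has $|\gamma|\ge w_k$. This gives monotonicity and the
lower bound on the ratio. Those with $|\gamma|\ge2w_k$ contribute at most
$e^{-2\kappa w_k}\le p_k(\beta)/2$. Each of the others satisfies
$P_\beta(\gamma)\le e^{6\delta w_k}P_{\bd}(\gamma)$.
\end{proof}

We complete the definition of the models by setting
\begin{equation}
q_k=\Big\lceil\frac{1}{n_k^2\,p_k(\bd)}\Big\rceil\,,\qquad\mbox{so that}\qquad
n_k^{-2}\le q_k\,p_k(\bd)\le2n_k^{-2}\,.\label{eq:q}
\end{equation}
Lemma \ref{lemma:neck} shows that (\ref{eq:qrange}) holds.

\section{Proof of the static part of Theorem \ref{thm:main}}\label{sec:static}

In this Section ${\rm Re}\,\beta>\beta_0$, and all bounds are uniform in $K$.
The constant $c_m$ may change from line to line.

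\medskip\noindent\underline{Part $(a)$.}
The function $\log Z$ is the sum of $\beta|F|$, the logarithm of the number of
ground states, and $\sum_\Gamma\Phi(\Gamma)$. By (\ref{eq:KP}),
$N^{-1}\log Z$ is analytic and locally bounded in the half plane. By
(\ref{eq:density}), $\B_K$ differs from a union of independent copies of
$\B_j$ in $o(N)$ spins and interactions as $j\to\infty$, uniformly in $K$. So
$N^{-1}\log Z$ converges for real $\beta$. Vitali's theorem shows that the
limit is analytic.

\medskip\noindent\underline{Part $(b)$.}
We may assume $m>k_0$. Given a set $A$ of at most $m$ spins, delete from the
tree every stage of level at least $m$ that contains no spin of $A$. Call the
remaining components {\em islands}. An island contains at most $m$ stages of
level at least $m$. The rest of it lies in at most $m$ blocks of level less
than $m$. It therefore has at most $c_m$ nodes.

Suppose that $A$ is neutral. By Lemma \ref{lemma:split}, the part of $A$ below
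any deleted stage is neutral. Taking differences, so is the part of $A$ in any
island. The bits that feed an island are linearly independent, so the back
substitution for this part ends inside the island. Hence $S_A$ contains only
joints that define bits of the islands meeting $A$.

A stage of level $k$ has at most $3n_k^2$ such joints, all of width at least
$w_k$, and $3n_k^2e^{-\kappa w_k}\le1$. A grain has three. It follows that
$\sum|\Phi(\Gamma)|\le c_m$, where the sum is over the clusters that are odd
for $\theta_{A,S_A}$. Equations (\ref{eq:neutral}), (\ref{eq:odd}) and
(\ref{eq:sigmaA}) give the first claim.

Now let $|A|+|B|\le m$, let $D$ be the distance between $A$ and $B$, and let
$k$ be the highest level of their spins. Form the islands of $A\cup B$. They
have diameter at most $R=c_m16^k$. We claim that
\begin{equation}
|\<\sigma_A\sigma_B\>-\<\sigma_A\>\<\sigma_B\>|\le c_m e^{-D}
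\qquad\mbox{if }D\ge4R\,.\label{eq:decay}
\end{equation}
No island meets both sets, so $A\cup B$ is neutral if and only if $A$ and $B$
are both neutral. If they are not, both terms vanish. If they are,
(\ref{eq:odd}) gives
\[
\<\sigma_A\sigma_B\>=\<\sigma_A\>\<\sigma_B\>
\exp\Big\{4\sum_{\Gamma\ {\rm odd\ for\ both}}\Phi(\Gamma)\Big\}\,.
\]
By Lemma \ref{lemma:cut}, such a cluster lies within distance $4|\Gamma|+R$ of
both $A$ and $B$. Thus $D\le9|\Gamma|+2R$. It follows that $|\Gamma|\ge D/18$,
and that $\Gamma$ is within distance $10|\Gamma|$ of a spin of $A$. By
(\ref{eq:KP}) the sum is at most $me^{-\kappa D/18}\le me^{-D}$ in modulus.
This proves (\ref{eq:decay}). Bulk spins have $k=k_0$, and $(b)$ follows.

\medskip\noindent\underline{Part $(c)$.}
Constants now depend on $O$ and $m$. Expand $O$ in products of spins. By $(b)$
all the cumulants in (\ref{eq:chi}) are bounded. For $m\ge2$, let $D$ be the
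largest distance between the two groups in a splitting of $x_1,\dots,x_m$.
The tuple then has diameter at most $mD$. Let $k$ be the highest level in the
supports of the $O_{x_j}$.

A cumulant is a polynomial in the moments, and it vanishes when the moments
factorize between the two groups. By (\ref{eq:decay}) it is therefore at most
$ce^{-D}$ once $D\ge c16^k$. We count tuples by first choosing a point whose
support contains a site of level $k$, and use (\ref{eq:density}). The sum of
the moduli in (\ref{eq:chi}) is at most
\begin{equation}
c\sum_{k\ge k_0}e^{-2^k}\sum_{D\ge0}(1+D)^{2m}
\Big[{\mathbb I}(D<c16^k)+e^{-D}\Big]<\infty\,.
\end{equation}

It remains to prove convergence. The last bound shows that tuples of diameter
larger than $D_0$ contribute $o(1)$ as $D_0\to\infty$. Fix $D_0$ and let $j$
be large. All but a fraction $o(1)$ of the other tuples have their supports in
a single block of level $j-1$.

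Let $A$ be a set of spins in such a block. We compare $\<\sigma_A\>$ in $\B_K$
with its value in the enclosing copy of $\B_j$, taken alone. Neutrality is the
same in both systems. The odd clusters are also the same, except for those
that reach the $4n_j^2$ sites on the input side of $\B_j$. These sites are at
distance at least $q_j$ from the smaller block, so such clusters have
$|\Gamma|\ge q_j/5$. By (\ref{eq:KP}) they contribute $O(n_j^2e^{-q_j})$.

Hence (\ref{eq:chi}) is a Cauchy sequence in $K$, uniformly in the half plane,
and its limit is analytic. The argument is unchanged by a bounded factor that
depends only on the differences of the $x_j$. This covers the structure
factor. \hfill$\Box$

\section{Proof of the dynamical part of Theorem \ref{thm:main}}\label{sec:dyn}

Let $i$ be a plate spin of level less than $k$, where $k<K$, and let $\B$ be
the block of level $k$ that contains it. Back substitution expresses the bit
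of $i$ as the sum of a set $Y$ of the taps feeding $\B$ and of a set $S$ of
equations. Thus
\begin{equation}
\sigma_i\prod_{P\in Y}X_P=\prod_{\gamma\ {\rm present}}
\theta_{\{i\},S}(\gamma)\,.\label{eq:decode}
\end{equation}
Let $M$ be the expectation of (\ref{eq:decode}) in $\B_K$. Let $M^+$ be the
expectation of $\sigma_i$ in $\B$ when its feeding taps are frozen to $+1$. In
that system $\sigma_i$ itself equals the right hand side of (\ref{eq:decode}).

\begin{lemma}\label{lemma:M}
For real $\beta>\beta_0$, both $-\log M$ and $-\log M^+$ lie between
\begin{equation}
q_k\,p_k(\beta)-4e^{-\kappa}\qquad\mbox{and}\qquad
3\sum_{k_0<j\le k}n_jq_j\,p_j(\beta)+4e^{-\kappa}\,.
\end{equation}
\end{lemma}

\begin{proof}
We evaluate the sum in (\ref{eq:odd}), in either system. The set $S$ meets at
most one channel of each level. Let $\nu_j\le n_jq_j$ be its number of necks
of level $j$. At each of the $q_k$ narrow junctions of level $k$, the bit of
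$i$ is a non-zero linear form in the bits that cross the junction, and $S$
contains the necks of the bits that occur in this form. So $\nu_k\ge q_k$.

The clusters that flip $i$, or that cut a joint of $S$ other than a neck, have
total $|\Phi|$ at most
\[
e^{-\kappa}+\sum_{j\ge k_0}3n_j^2L_j\,e^{-\kappa n_j}\le2e^{-\kappa}\,.
\]
Every other odd cluster cuts a neck of $S$.

Fix such a neck, of level $j$. The clusters that cut it and have
$|\Gamma|\ge2w_j$ have total $|\Phi|$ at most $e^{-2\kappa w_j}$. A cluster
that cuts it and has $|\Gamma|<2w_j$ contains exactly one cutting polymer. It
stays within distance $10w_j$ of the neck, and so it cuts no other joint. It
is therefore odd unless it flips $i$.

These small clusters are the same as in the two plate system. By
(\ref{eq:prob}) and (\ref{eq:KP}), their weights add up to $p_j$ with an error
of at most $e^{-2\kappa w_j}$. Altogether
\[
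\Big|\sum_{\Gamma\ {\rm odd}}\Phi(\Gamma)-\sum_j\nu_jp_j\Big|
\le2e^{-\kappa}+2\sum_j\nu_je^{-2\kappa w_j}
\le2e^{-\kappa}+\frac12\sum_j\nu_jp_j\,,
\]
where the last step uses Lemma \ref{lemma:neck}. The claim follows from
(\ref{eq:odd}).
\end{proof}

\noindent\underline{Upper bounds.}
We use the Griffiths inequalities \cite[Ch.~3]{FV} in the following form: if
two Ising systems have couplings with $|J'_a|\le J_a$ for all $a$, then
$|\<\sigma_i\>_{J'}|\le\<\sigma_i\>_J$. The exterior acts on $\B$ only through
its input joints. Hence the conditional expectation of $\sigma_i$ given the
exterior is at most $M^+$ in modulus, and $M^+$ increases with $\beta$.

Let $\beta=\bd-\delta>\beta_0$. For $r\ge{\rm diam}\,\B_k$, Lemmas
\ref{lemma:neck} and \ref{lemma:M} and Eq.~(\ref{eq:q}) give
\begin{equation}
G_i(r)\le M^+\le\exp\big\{1-16^{-k}e^{\delta2^k}\big\}\,.
\end{equation}
If $\delta2^k\ge4k$ this is at most $\exp\{1-e^k\}$, which is below $\ve$ for
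large $k$. Then $\ell_i(\ve)\le{\rm diam}\,\B_k=e^{O(2^k)}$. This inequality
is trivial if $K\le k$.

Thus $\ell_i(\ve)$ is bounded in terms of $\beta$, $\ve$ and the level of $i$.
By monotonicity of $M^+$ the same is true for $\beta\le\beta_0$. For a bulk
spin and small $\delta$, take the least $k>k_0$ with $\delta2^k\ge4k$. Then
$2^k=O(\delta^{-1}\log\delta^{-1})$, which is the upper bound in $(d)$.

That $\tau_i$ is bounded as well is the qualitative content of the upper bound
in \cite{MS}. Here is a direct argument. Let $g(\sigma)$ be the expectation of
$\sigma_i(t)$ given the initial configuration $\sigma$. Let $\widehat g$ be
the conditional expectation of $g$ given the spins at distance larger than $r$
from $i$. By the spectral theorem, the Dirichlet form of $g$ is at most $1/t$.
Let $\Theta_r<\infty$ be the largest inverse spectral gap in a ball of radius
$r$, over the finitely many coupling patterns and boundary conditions. Then
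$\<(g-\widehat g)^2\>\le\Theta_r/t$, and
\begin{equation}
C_i(t)=\<\hs_{i,r}\,g\>+\<\sigma_i(g-\widehat g)\>
\le G_i(r)+\sqrt{\Theta_r/t}\,.
\end{equation}
It suffices to take $r=\ell_i(\ve/2)$.

\medskip\noindent\underline{Lower bounds.}
Let $i$ be a bulk spin. If $\beta\ge\bd$, take $k=K-1$. If $\beta=\bd-\delta$
with $\delta$ small, take the largest $k$ such that $6\delta2^k\le k\log2$,
and let $K>k$. In the second case $2^k\ge c\,\delta^{-1}\log\delta^{-1}$.

In both cases Lemma \ref{lemma:neck} and (\ref{eq:q}) give
$n_jq_jp_j(\beta)\le4\cdot2^{-j}$ for $k_0<j\le k$. By Lemma \ref{lemma:M},
\[
M\ge\exp\{-12\cdot2^{-k_0}-4e^{-20}\}\ge0.95\,.
\]

We next read the variables $X_P$ from spins far from $i$. For $P\in Y$, pick a
spin of $P$. Then $X_P$ is the value of this spin, reversed once for each
polymer that flips it. Define $\widetilde X_P$ in the same way, counting only
the polymers with $|\gamma|<n_k$. By Lemma \ref{lemma:cut}, $\widetilde X_P$
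depends only on the spins within distance $6n_k$ of the chosen one. By
(\ref{eq:prob}) and (\ref{eq:KP}), it differs from $X_P$ with probability at
most $e^{-\kappa n_k}$.

The taps are at distance at least $q_kn_k^2$ from $i$. So for $r\le q_k$,
\begin{equation}
G_i(r)\ge\Big\<\sigma_i\prod_{P\in Y}\widetilde X_P\Big\>
\ge M-2n_ke^{-\kappa n_k}\ge0.9\,.\label{eq:Glow}
\end{equation}

Finally we use the disagreement percolation bound of \cite[Section 5]{MS}. For
a factor graph of degree at most $\Delta$, and $\<\sigma_i\>=0$, it states
that
\begin{equation}
C_i(t)\ge\<\hs_{i,r}^{\,2}\>-2\Big(\frac{e\Delta^2t}{r+1}\Big)^{r+1}\,.
\end{equation}
Here $\Delta=12$, and $\<\hs_{i,r}^{\,2}\>\ge G_i(r)^2$. Taking $r=q_k$ we
obtain $C_i(t)\ge0.8$ for all $t\le q_k/(2e\Delta^2)$.

Since $q_k\ge e^{2^k}$, this and (\ref{eq:Glow}) give the lower bounds in
$(d)$. For $k=K-1$ we have $q_k\ge N^{c}$ for some $c>0$, because
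$\log N=O(2^K)$. Decreasing $c$ proves $(e)$. \hfill$\Box$

\appendix

\section{Proof of Proposition \ref{propo:replica}}\label{app:replica}

Let $W$ be the set of spins on a grid of coordinate hyperplanes with spacing
$r$. The grid can be placed so that $|W|\le dN/r$. Let $\nu$ be the law of two
equilibrium configurations that coincide on $W$ and are conditionally
independent given their common value there. The relative entropy of $\nu$ with
respect to $\mu\times\mu$ is the entropy of the spins in $W$, which is at most
$|W|\log2$.

Under $\nu$, the mean of $\sigma_i\sigma'_i$ is the mean square of the
conditional expectation of $\sigma_i$ given $W$. This equals one if $i\in W$.
Otherwise, by the Markov property, conditioning on $W$ is equivalent to
conditioning on everything outside the grid cell of $i$. That cell lies within
distance $r$ of $i$, so the mean square is at least $\<\hs_{i,r}^{\,2}\>$. The
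claim follows from the Gibbs variational principle, with $\nu$ as trial
measure. \hfill$\Box$

\section{Proof of Lemma \ref{lemma:split}}\label{app:matrices}

Draw an independent, uniformly random invertible matrix for each level and
each position in the channel. All copies of a block use the same matrices. We
first prove a local version of the statement.

Take a channel of level $k+1$ and {\em one} of the copies of $\B_k$ that hang
from it. Take a set $A$ of at most $k$ spins in their union, and a stage
$\Sigma$ of level $k$ in that copy, disjoint from $A$. Condition on all the
matrices except the matrix $U$ of $\Sigma$. This determines whether $A$
consists of plate spins, and we may assume that it does.

The forms of the spins of $A$ below $\Sigma$ add up to
$\lambda'\circ U\circ\pi$. Here $\pi$ is the surjective map from the inputs of
the channel of level $k+1$ to those of $\Sigma$. The forms of the other spins
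add up to some $\lambda$. None of $\lambda$, $\lambda'$, $\pi$ depends on $U$.

The statement fails for this choice only if $\lambda'\ne0$ and
$\lambda'\circ U\circ\pi=\lambda$. When $\lambda'\neq0$, the form
$\lambda'\circ U$ is uniform among the non-zero forms. The failure probability
is therefore at most $1/(2^{n_k}-1)$. The number of choices is at most
$N_{k+1}^{k+2}=e^{O(k2^k)}$, while $n_k=4^k$. For $k_0$ large the failure
probabilities, summed over all choices and all $k>k_0$, add up to less than
one. We fix matrices for which there is no failure.

We now prove the lemma in $\B_K$, by downward induction on $k$. Whether a
subset of a block is neutral does not depend on where the block is attached,
since its inputs are linearly independent. So the case $k=K$ is contained in
the local version.

Let $k<K$. The stage $\Sigma$ lies in a block $\B$ that hangs from a stage
$\Sigma_0$ of level $k+1$. Since $q_{k+1}$ and $d_{k+1}$ exceed $k+1$, the
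channel has $k+1$ stages just before $\Sigma_0$ and $k+1$ just after it, and
no block hangs from any of them. As $|A|\le k$, each of these two groups
contains a stage disjoint from $A$. Call them $\Sigma_-$ and $\Sigma_+$.

By induction, the parts of $A$ below $\Sigma_-$ and below $\Sigma_+$ are
neutral. Hence so is their difference. This difference lies in the union of
$\B$ and the channel, and it contains all the spins of $A$ below $\Sigma$. The
local version applies to it and completes the induction. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{MS} A.~Montanari and G.~Semerjian, Rigorous inequalities between
length and time scales in glassy systems, J. Stat. Phys. {\bf 125}, 23 (2006),
arXiv:cond-mat/0603018.

\bibitem{TBF} C.~Toninelli, G.~Biroli and D.~S.~Fisher, Jamming percolation
and glass transitions in lattice models, Phys. Rev. Lett. {\bf 96}, 035702
(2006).

\bibitem{Toom} A.~L.~Toom, Stable and attractive trajectories in
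multicomponent systems, in {\em Multicomponent Random Systems}, Dekker, New
York (1980).

\bibitem{LMS} J.~L.~Lebowitz, C.~Maes and E.~R.~Speer, Statistical mechanics
of probabilistic cellular automata, J. Stat. Phys. {\bf 59}, 117 (1990).

\bibitem{Slawny} J.~Slawny, Ergodic properties of equilibrium states, Commun.
Math. Phys. {\bf 80}, 477 (1981).

\bibitem{HGL} Y.~Hong, J.~Guo and A.~Lucas, Quantum memory at nonzero
temperature in a thermodynamically trivial system, Nature Commun. {\bf 16},
316 (2025).

\bibitem{YLPK} C.~Yin, Y.~Li, B.~Placke and V.~Khemani, Local redundancies are
necessary for long-lived memories in finite spatial dimensions,
arXiv:2611.29689.

\bibitem{BDLT} S.~Balasubramanian, M.~Davydova, T.-C.~Lin and R.~Thorngren, A
thermally and perturbatively stable classical spin model in two dimensions,
arXiv:2610.22548.

\bibitem{Grimmett} G.~R.~Grimmett, Bond percolation on subsets of the square
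lattice, and the threshold between one-dimensional and two-dimensional
behaviour, J. Phys. A {\bf 16}, 599 (1983).

\bibitem{CC} J.~T.~Chayes and L.~Chayes, Critical points and intermediate
phases on wedges of ${\mathbb Z}^d$, J. Phys. A {\bf 19}, 3033 (1986).

\bibitem{vN} J.~von Neumann, Probabilistic logics and the synthesis of
reliable organisms from unreliable components, in {\em Automata Studies},
Princeton University Press (1956).

\bibitem{vEG} A.~C.~D.~van Enter and R.~B.~Griffiths, The order parameter in a
spin glass, Commun. Math. Phys. {\bf 90}, 319 (1983).

\bibitem{KP} R.~Koteck\'y and D.~Preiss, Cluster expansion for abstract
polymer models, Commun. Math. Phys. {\bf 103}, 491 (1986).

\bibitem{FV} S.~Friedli and Y.~Velenik, {\em Statistical Mechanics of Lattice
Systems}, Cambridge University Press (2017).

\end{thebibliography}

\end{document}
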